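\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberwithin=section]{lemma}
\declaretheorem[numberwithin=section]{proposition}

\title{Linear Networks near Initialization:\\
Width Independence from a Gaussian Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to show that deep linear networks near a random
initialization have a Rademacher complexity that does not grow with the width?
Nagarajan and Kolter proved this by combining a recursion over layers with a
quoted theorem on the spectral norm of Gaussian matrices. We give a short proof
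that uses neither. The spectral norm is bounded by {\em one line of Gaussian
integration}, and the network is treated as a single affine map. The resulting
bound has explicit constants, saves a factor of the depth, and does not involve
the input dimension. We also show that the original statement needs two small
corrections, and that a spectral norm estimate is implicit in any proof of it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{nk19}, following \citet{dr17}, argued that the capacity of a trained
network should be measured from its random initialization. Their main theorem
(Theorem~5.1 there; see also \citealp[Section~3.4]{n21}) supports this view for
linear activations: the networks within a fixed $\ell_2$ distance of a Xavier
initialization have a width-independent Rademacher complexity. Later work, such
as \citet{ms23} and \citet{lx26}, gives initialization-dependent bounds for
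shallow non-linear networks by more involved arguments.

The original proof removes the layers one at a time inside the expected
supremum. It relies on the Khintchine--Kahane inequality and, crucially, on a
quoted tail bound for the spectral norm of a Gaussian matrix. That bound carries
most of the difficulty. Its usual proof constructs a net of the sphere, bounds
the size of the net by a volume argument, takes a union bound over it, and then
passes from the net back to the sphere. The other standard routes use Gaussian
comparison together with concentration \citep{v12}, or trace methods
\citep{t15}.

Here we prove the whole theorem, the random matrix estimate included, from two
elementary Gaussian integrals. The main step (Lemma~\ref{lem:gauss}) is to apply
the matrix to an independent Gaussian vector and exchange the order of
integration. We fix the statement in Section~\ref{sec:problem}, present the
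bound in Section~\ref{sec:linear}, and explain in Section~\ref{sec:why} which of
its features are forced. The complete proof of the bound consists of
Appendices~\ref{app:lemma} and~\ref{app:main}.

The individual ideas have precedents. Collapsing a linear network to one affine
map is folklore, and our last step is the usual computation for linear
predictors \citep{bm02}. Measuring the first initial matrix only on the data is
done by \citet{nlbls19}. Estimating a spectral norm with a random test vector
goes back at least to \citet{d83}. Linearizing a square in an exponent with an
auxiliary Gaussian is classical, and \citet{hkz12} use it for quadratic forms.
Averaging also takes the place of nets in variational bounds on norms
\citep{z24,b25}. We have not seen the exact argument of Lemma~\ref{lem:gauss}
elsewhere, although it may be folklore. The estimate it gives is well known,
with better constants; our contribution is the short proof.

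\section{Notations}
\label{sec:notations}

The network has $d\ge 2$ layers, width $H$, inputs in $\R^n$ and one output. Its
weights $\mathcal{W}$ are $\vec{W}_1\in\R^{H\times n}$,
$\vec{W}_2,\dots,\vec{W}_{d-1}\in\R^{H\times H}$ and
$\vec{W}_d\in\R^{1\times H}$. Its biases $\mathcal{B}$ are
$\vec{b}_1,\dots,\vec{b}_d$, and it computes
\[
f_{(\mathcal{W},\mathcal{B})}(\vec{x})
=\vec{W}_d\bigl(\cdots(\vec{W}_1\vec{x}+\vec{b}_1)\cdots\bigr)+\vec{b}_d .
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm
and $\|\cdot\|_F$ for the Frobenius norm. A vector or matrix is {\em standard
Gaussian} if its entries are independent $\mathcal{N}(0,1)$ variables.

At initialization the biases are zero, and the $k$th weight matrix $\vec{Z}_k$
is $\sigma_k/\sqrt{H}$ times a standard Gaussian matrix, with
$0<\sigma_k\le\sigma$. The Xavier initialization of \citet{nk19} is the case
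$\sigma_k=\Theta(1)$.

\section{Problem Formulation}
\label{sec:problem}

Let $\mathcal{H}_r$ be the set of parameters within distance $r$ of the
initialization, that is, those with
$\sum_{k=1}^d(\|\vec{W}_k-\vec{Z}_k\|_F^2+\|\vec{b}_k\|^2)\le r^2$. Given inputs
$\vec{x}_1,\dots,\vec{x}_m$, put $X=\max_i\|\vec{x}_i\|$ and
\[
\mathcal{R}(r)=\frac1m\,\E_{\vec{\xi}}\left[
\sup_{(\mathcal{W},\mathcal{B})\in\mathcal{H}_r}
\sum_{i=1}^m\xi_i f_{(\mathcal{W},\mathcal{B})}(\vec{x}_i)\right],
\]
where $\vec{\xi}$ is uniform on $\{-1,1\}^m$. The claim of \citet{nk19} is that,
with high probability over the initialization,
\begin{equation}
\label{eq:original}
\mathcal{R}(r)=\tilde{\mathcal{O}}\left(\frac{d\,c^d(r+1)^dX}{\sqrt m}\right),
\qquad c=\tilde{\Theta}(1),
\end{equation}
where tildes hide logarithmic factors.

Two corrections are needed. First, their display omits the normalization $1/m$,
which we have restored. Second, their proof absorbs the contribution of the
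biases into $X$, which is legitimate only if $X$ is not too small. For arbitrary
inputs, $X$ should read $X+1$. Proposition~\ref{prop:lower} shows that the
statement is false if either issue is left as it is.

\section{A width-independent bound for linear networks}
\label{sec:linear}

Since the network is affine, the sum $\sum_i\xi_if(\vec{x}_i)$ depends on the
signs only through $\sum_i\xi_i\vec{x}_i$ and $\sum_i\xi_i$. Both have size of
order $\sqrt m$, so all that remains is to see how much the layers can stretch
them. Lemma~\ref{lem:gauss} answers this and yields the following theorem, which
is proved in Appendix~\ref{app:main}.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Fix $\vec{x}_1,\dots,\vec{x}_m\in\R^n$ and $\delta\in(0,1)$, and let
$\kappa=\sigma\sqrt{8\ln 2+8\ln(d/\delta)/H}$. With probability at least
$1-\delta$ over the initialization, for all $r\ge0$,
\[
\mathcal{R}(r)\le(1+\kappa+r)^{d-1}\,\frac{(\kappa+r)X+r}{\sqrt m}
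\le\frac{c^d(r+1)^d(X+1)}{\sqrt m},\qquad c=1+\kappa .
\]
If the biases are held at zero, then $X+1$ may be replaced by $X$. After
multiplication by $\sqrt{\max(1,n/H)}$, the bounds hold with probability at
least $1-\delta$ for all samples simultaneously.
\end{restatable}

This is the corrected form of \eqref{eq:original} without the factor $d$, and it
places no restriction on $H$, $n$, $m$ or $r$. It gives \eqref{eq:original}
exactly as written if there are no biases, or if $X\ge1/d$, since then
$X+1\le2dX$. For $\sigma=1$ and $H\ge\ln(d/\delta)$ we have $c<5$.

\textbf{On the input dimension}: The original proof works on an event that does
not depend on the sample. It pays for this with the estimate
$\|\vec{Z}_1\|_2=\tilde{\mathcal{O}}(\sqrt n)$, a factor that is suppressed in
\eqref{eq:original}. The last sentence of Theorem~\ref{thm:main} gives the same
uniformity at no greater cost. For a sample drawn independently of the
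initialization, $n$ does not enter at all.

\section{Why the corrections and the spectral estimate are needed}
\label{sec:why}

The next proposition plays no part in the proof of Theorem~\ref{thm:main}. It
serves only to justify the form of the statement and of the argument.

\begin{restatable}{proposition}{lowerprop}
\label{prop:lower}
The following hold for every initialization and every $r\ge0$.
\begin{enumerate}
\item[(a)] For every sample, $\mathcal{R}(r)\ge r/\sqrt{3m}$.
\item[(b)] If $d=3$ and the sample is a single unit vector, then
$\mathcal{R}(r)\ge r^2\|\vec{Z}_2\|_2/2$.
\end{enumerate}
\end{restatable}

By (a), the unnormalized quantity $m\mathcal{R}(r)$ grows with $m$ when $r>0$,
and no valid bound can vanish as $X\to0$. These are the two corrections of
Section~\ref{sec:problem}. By (b), the theorem itself implies a
width-independent bound on $\|\vec{Z}_2\|_2$. Every self-contained proof
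therefore establishes such a bound, and this is the step we have tried to make
as short as possible.

\section{Conclusion}
\label{sec:conclusion}

Width independence for linear networks near initialization follows from one
Gaussian average and one second moment computation. The first of these concerns
only the initial matrices, so it is available for any activation. The second
uses linearity to move the signed sum through the layers, and says nothing about
ReLU networks. Is there an equally short substitute for that step in the
non-linear settings where initialization-dependent bounds are known?

\begin{thebibliography}{99}

\bibitem[Bahmani(2025)]{b25}
S.~Bahmani. Variational tail bounds for norms of random vectors and matrices.
arXiv:2503.17300, 2025.

\bibitem[Bartlett and Mendelson(2002)]{bm02}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk
bounds and structural results. {\em Journal of Machine Learning Research},
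3:463--482, 2002.

\bibitem[Dixon(1983)]{d83}
J.~D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices.
{\em SIAM Journal on Numerical Analysis}, 20(4):812--814, 1983.

\bibitem[Dziugaite and Roy(2017)]{dr17}
G.~K. Dziugaite and D.~M. Roy. Computing nonvacuous generalization bounds for
deep (stochastic) neural networks with many more parameters than training data.
In {\em UAI}, 2017.

\bibitem[Hsu et~al.(2012)]{hkz12}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of
subgaussian random vectors. {\em Electronic Communications in Probability}, 17,
2012. arXiv:1110.2842.

\bibitem[Lei and Xie(2026)]{lx26}
Y.~Lei and Y.~Xie. Towards initialization-dependent and non-vacuous
generalization bounds for overparameterized shallow neural networks.
arXiv:2604.00505, 2026.

\bibitem[Magen and Shamir(2023)]{ms23}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear
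predictors and neural networks. arXiv:2305.16475, 2023.

\bibitem[Nagarajan(2021)]{n21}
V.~Nagarajan. {\em Explaining generalization in deep learning: progress and
fundamental limits}. PhD thesis, 2021. arXiv:2110.08922.

\bibitem[Nagarajan and Kolter(2019)]{nk19}
V.~Nagarajan and J.~Z. Kolter. Generalization in deep networks: The role of
distance from initialization. arXiv:1901.01672, 2019.

\bibitem[Neyshabur et~al.(2019)]{nlbls19}
B.~Neyshabur, Z.~Li, S.~Bhojanapalli, Y.~LeCun, and N.~Srebro. The role of
over-parametrization in generalization of neural networks. In {\em ICLR}, 2019.

\bibitem[Tropp(2015)]{t15}
J.~A. Tropp. An introduction to matrix concentration inequalities.
arXiv:1501.01571, 2015.

\bibitem[Vershynin(2012)]{v12}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In
{\em Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge
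University Press, 2012.

\bibitem[Zhivotovskiy(2024)]{z24}
N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and
simple tensors via the variational principle. {\em Electronic Journal of
Probability}, 29, 2024.

\end{thebibliography}

\appendix

\section{A Useful Lemma}
\label{app:lemma}

The two integrals we need are $\E e^{\lambda z}=e^{\lambda^2/2}$ and
$\E e^{z^2/4}=\sqrt2$, for $z\sim\mathcal{N}(0,1)$.

\begin{lemma}
\label{lem:gauss}
A standard Gaussian $p\times q$ matrix $\vec{G}$ satisfies
$\E\, e^{\|\vec{G}\|_2^2/8}\le2^{(p+q)/2}$.
\end{lemma}

\begin{proof}
Let $\vec{g}\in\R^q$ and $\vec{h}\in\R^p$ be standard Gaussian, independent of
each other and of $\vec{G}$. Then
\[
\E\,e^{\|\vec{G}\|_2^2/8}
\;\le\;\E\,e^{\|\vec{G}\vec{g}\|/2}
\;=\;\E\,e^{\|\vec{g}\|\|\vec{h}\|/2}
\;\le\;\E\,e^{(\|\vec{g}\|^2+\|\vec{h}\|^2)/4}
\;=\;2^{(p+q)/2}.
\]
For the first step, fix $\vec{G}$ and a top left singular vector $\vec{u}$ of
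unit length. Then $\|\vec{G}\vec{g}\|\ge\vec{u}^\top\vec{G}\vec{g}$, and the
right side is distributed as $\|\vec{G}\|_2\,z$, so the first integral applies.
For the second step, fix $\vec{g}$ instead: then $\vec{G}\vec{g}$ is distributed
as $\|\vec{g}\|\vec{h}$. The third step is $2ab\le a^2+b^2$, and the fourth is
the second integral in each of the $p+q$ coordinates.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof from Section~\ref{sec:linear}}
\label{app:main}

\mainthm*

\begin{proof}
{\em The initialization.} Let $Q=(\frac1m\sum_i\|\vec{Z}_1\vec{x}_i\|^2)^{1/2}$.
We claim that with probability at least $1-\delta$,
\begin{equation}
\label{eq:event}
Q\le\kappa X\qquad\text{and}\qquad\|\vec{Z}_k\|_2\le\kappa\quad(2\le k\le d).
\end{equation}
If $X=0$, the first condition is automatic and we ignore it. Let $Y$ be any of
the variables $\|\vec{Z}_k\|_2$ with $k\ge2$, or $\|\vec{Z}_1\vec{x}_i\|/X$.
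Then $Y$ is at most $\sigma/\sqrt H$ times the norm of a standard Gaussian
matrix of size $H\times H$, $1\times H$ or $H\times1$. Hence
Lemma~\ref{lem:gauss} gives $\E\,e^{HY^2/(8\sigma^2)}\le2^H$. By convexity of
the exponential, the same holds for $Y=Q/X$. Markov's inequality gives
$\Pr[Y>\kappa]\le2^He^{-H\kappa^2/(8\sigma^2)}=\delta/d$, and summing over the
$d$ conditions proves the claim.

{\em The network.} Assume \eqref{eq:event} and take any
$(\mathcal{W},\mathcal{B})\in\mathcal{H}_r$. Put
$\vec{P}_k=\vec{W}_d\cdots\vec{W}_{k+1}$, with $\vec{P}_d=1$. Since
$\|\vec{W}_k\|_2\le\kappa+r$ for $k\ge2$,
\[
\sum_{k=1}^d\|\vec{P}_k\|_2\le\sum_{k=1}^d(\kappa+r)^{d-k}
\le(1+\kappa+r)^{d-1}=:L .
\]
Writing $\vec{s}=\sum_i\xi_i\vec{x}_i$ and $t=\sum_i\xi_i$, we obtain
\[
\sum_{i=1}^m\xi_if_{(\mathcal{W},\mathcal{B})}(\vec{x}_i)
=\vec{P}_1\vec{W}_1\vec{s}+t\sum_{k=1}^d\vec{P}_k\vec{b}_k
\le L\bigl(\|\vec{Z}_1\vec{s}\|+r\|\vec{s}\|+r|t|\bigr).
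\]
The right side does not depend on $(\mathcal{W},\mathcal{B})$. For any vectors
$\vec{v}_i$, expanding the square gives
$(\E_{\vec{\xi}}\|\sum_i\xi_i\vec{v}_i\|)^2
\le\E_{\vec{\xi}}\|\sum_i\xi_i\vec{v}_i\|^2=\sum_i\|\vec{v}_i\|^2$.
Thus $\|\vec{Z}_1\vec{s}\|$, $\|\vec{s}\|$ and $|t|$ have means at most
$Q\sqrt m$, $X\sqrt m$ and $\sqrt m$, and
\[
\mathcal{R}(r)\le\frac{L\,(Q+rX+r)}{\sqrt m}.
\]
The two bounds follow from $Q\le\kappa X$ and $1+\kappa+r\le c(r+1)$.

{\em The two variants.} Without biases, the term $r|t|$ is absent. To cover all
samples at once, let $\rho=\max(1,n/H)$. Since $(H+n)/2\le\rho H$,
Lemma~\ref{lem:gauss} and Markov's inequality give
$\Pr[\|\vec{Z}_1\|_2>\kappa\sqrt\rho]\le(\delta/d)^\rho\le\delta/d$. Replace the
first condition of \eqref{eq:event} by $\|\vec{Z}_1\|_2\le\kappa\sqrt\rho$,
which implies $Q\le\kappa\sqrt\rho\,X$ for every sample.
\end{proof}

\subsection{Proof from Section~\ref{sec:why}}

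\lowerprop*

\begin{proof}
Let $f_0$ be the initial network, and note that $\sum_i\xi_if_0(\vec{x}_i)$ has
mean zero over $\vec{\xi}$.

(a) Let $t=\sum_i\xi_i$ and change only the last bias, to
$r\operatorname{sign}(t)$. This adds $r|t|$ to the signed sum, so
$\mathcal{R}(r)\ge r\,\E|t|/m$. By H\"older's inequality,
$m=\E t^2\le(\E|t|)^{2/3}(\E t^4)^{1/3}$. As $\E t^4\le3m^2$, we get
$\E|t|\ge\sqrt{m/3}$.

(b) Choose unit vectors $\vec{u},\vec{v}$ with
$\vec{u}^\top\vec{Z}_2\vec{v}=\|\vec{Z}_2\|_2$. For $\epsilon=\pm1$, set
\[
\vec{W}_1=\vec{Z}_1+\frac{\epsilon\,\xi_1r}{\sqrt2}\,\vec{v}\vec{x}_1^\top,
\qquad\vec{W}_2=\vec{Z}_2,\qquad
\vec{W}_3=\vec{Z}_3+\frac{\epsilon\,r}{\sqrt2}\,\vec{u}^\top,
\]
with zero biases. Both networks lie in $\mathcal{H}_r$. The average of
$\xi_1f_{(\mathcal{W},\mathcal{B})}(\vec{x}_1)$ over the two is
$\xi_1f_0(\vec{x}_1)+r^2\|\vec{Z}_2\|_2/2$, and the supremum is at least this
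average. Taking the mean over $\xi_1$ finishes the proof.
\end{proof}

\end{document}
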